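\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\RE}{\epsilon_{\mathrm{RE}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}

\title{Optimal Bounds on the Reuse Error\\ in Off-Policy Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When one replay buffer serves both to train a policy and to evaluate it by importance sampling, the estimate suffers a Reuse Error. Ying et al.\ bounded this error for arbitrary algorithms by roughly $\sqrt{\epsilon_1}+\epsilon_2$, where $\epsilon_1$ is the KL divergence to the behavior policy and $\epsilon_2$ is the mean deviation of the importance weights from one. In this paper, we replace their bound by a confidence interval, the Reuse Interval, which is always tighter and needs no further assumption. If the algorithm extracts $\eta$ nats per trajectory from the buffer, the term $\sqrt{\epsilon_1}$ improves to $O(\min\{\eta,\sqrt{\eta\epsilon_1}\})$, even for unbounded weights. Up to a logarithmic term in the confidence penalty, the interval implies the logarithmic smoothing and betting bounds for policy selection, and it can be polynomially narrower than both. We further prove matching lower bounds. In particular, for exponentially large policy classes, no valid interval based on the weights, the returns, $\epsilon_1$ and the class size is asymptotically narrower, even by a constant factor. Finally, we give closed-form bounds for adaptively collected buffers and for continuous policy classes.
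\end{abstract}

\section{Introduction}
Off-policy reinforcement learning saves samples by keeping old trajectories in a replay buffer and correcting for the change of policy with importance sampling (IS). The IS estimate is unbiased for a policy fixed in advance, but not for one trained on the same buffer. Ying et al.~\cite{ying} named the resulting discrepancy the \emph{Reuse Error} $\RE$. Their main theorem \cite[Theorem~4]{ying} concerns $m$ independent trajectories with returns in $[0,1]$. It states that, for any algorithm, with probability at least $1-\delta$,
\begin{equation}\label{eq:source}
|\RE|\le\sqrt{\frac{m\epsilon_1+\log(m^2/\delta)}{m-1}}+\epsilon_2 .
\end{equation}
Here $\epsilon_1$ is the KL divergence between the trajectory distributions of the trained and behavior policies, and $\epsilon_2$ is the average of $|1-w_i|$ over the importance weights $w_i$.

This bound does not vanish as the buffer grows, even if the algorithm only chooses between two policies. Later bounds for policy selection~\cite{gabbianelli,sakhi,ryu} do vanish. However, they pay for the size of the policy class in full even when the trained policy almost equals the behavior policy, and they are vacuous for unrestricted classes.

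In this work, we determine how the two kinds of control combine. The distribution of the returns in the buffer does not depend on which policy is selected, so it can be estimated with no selection penalty. Selection only distorts the way weights are paired with returns, and $\epsilon_1$ limits the damage this distortion can do. These three constraints define our \emph{Reuse Interval}. For a class $\cH$, it yields
\begin{equation}\label{eq:headline}
|\RE|\le\sqrt{\frac{\log(4/\delta)}{2m}}+2\epsilon_2+2\min\{\bar\eta,\sqrt{\bar\eta\epsilon_1}\},
\qquad \bar\eta=\min\Big\{1,\frac{\log(30(m+1)^4|\cH|/\delta)}{m}\Big\}.
\end{equation}
Our contributions are as follows.
\begin{itemize}
\item We prove that the Reuse Interval is valid for every algorithm (Theorem~\ref{thm:main}). We derive closed-form bounds from it, including \eqref{eq:headline} and a bound that is always strictly smaller than \eqref{eq:source} (Theorem~\ref{thm:closed}).
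\item We prove that the interval is optimal. For finitely many return values, this holds buffer by buffer, up to an explicit change of confidence level (Theorem~\ref{thm:finite}). For general returns and exponentially large classes, it holds in the limit with exact endpoints (Theorem~\ref{thm:asym}). We also match the closed forms from below (Theorem~\ref{thm:tight}).
\item We extend the closed forms to adaptively chosen behavior policies (Theorem~\ref{thm:adaptive}) and to classes of finite VC dimension, which gives a horizon-free complexity term in tabular problems (Theorem~\ref{thm:vc}).
\end{itemize}

\section{Related Work}
\paragraph{High-Confidence Off-Policy Evaluation.}
Early finite-sample bounds apply concentration inequalities to truncated IS estimates~\cite{thomas,swaminathan}. They were sharpened by implicit exploration~\cite{gabbianelli}, logarithmic smoothing~\cite{sakhi} and betting~\cite{ryu}. The constructions closest to ours are the empirical likelihood intervals of~\cite{klm} and the confidence sequences of~\cite{kmr}. These also work with the joint law of weight and return, for a fixed policy with bounded weights, and \cite{kmr} also centers at the behavior return to test for improvement. We add the KL constraint and separate radii for the returns and for the joint law, and we show that nothing more can be extracted from the same inputs after selection. For a fixed target, IS under divergence constraints is studied in~\cite{chatterjee,block}, and instance-optimal sequential certification in~\cite{wang}.

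\paragraph{Selection Bias and Optimal Confidence Sets.}
Charging a data-dependent output by its information density is a standard device~\cite{hellstrom}. Van Parys et al.~\cite{vanparys} show that KL balls around the empirical distribution are optimal in a large-deviation sense. Li and Long~\cite{lilong} show, for Bernoulli losses, that the logarithm of the number of candidates is an unavoidable selection penalty up to $O(\log m)$. Our lower bounds are in a similar spirit and use the random covering argument of rate-distortion theory~\cite{coverthomas}. Our upper bound adapts the duality and mixture arguments for constrained KL projections~\cite{honda,agrawal,orabona}, together with the volume argument for universal portfolios~\cite{cover,blum}.

\section{Preliminary}
We follow the setting of~\cite{ying}. In a Markov decision process (MDP), a policy $\pi'$ induces a trajectory distribution $p^{\pi'}$ and has value $J(\pi')=\E_{\tau\sim p^{\pi'}}R(\tau)$. Returns lie in a known closed set $\cY\subseteq[0,1]$, and $\cY=[0,1]$ unless stated otherwise. The buffer $\cB=(\tau_1,\dots,\tau_m)$, $m\ge2$, is drawn i.i.d.\ from $p^{\hat\pi}$.

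Each $\pi'$ in the class $\cH$ has a weight function $w_{\pi'}=dp^{\pi'}/dp^{\hat\pi}$. Assuming that this density exists loses nothing relative to \eqref{eq:source}, whose right side is infinite otherwise. We take joint measurability in the policy and the data for granted. It is automatic for countable $\cH$.

A possibly randomized algorithm maps $\cB$ to a policy $\pi\in\cH$. With $w_i=w_\pi(\tau_i)$ and $R_i=R(\tau_i)$, set
\[
\hat J(\pi)=\frac1m\sum_{i=1}^m w_iR_i,\quad
\RE=\hat J(\pi)-J(\pi),\quad
\epsilon_1=\KL(p^\pi\|p^{\hat\pi}),\quad
\epsilon_2=\frac1m\sum_{i=1}^m|1-w_i| .
\]
A \emph{profile} is a probability measure $\nu$ on $\cX=[0,\infty)\times\cY$, whose coordinates we call $(w,r)$. We write $\nu[f]$ for the integral of $f$ and $\nu_R$ for the law of $r$. The \emph{observation} is $x=(w_i,R_i)_{i\le m}$, and $\hat\mu$ is its empirical distribution. The \emph{true profile} $\mu_{\pi'}$ is the law of $(w_{\pi'},R)$ under $p^{\hat\pi}$. With $\phi(w)=w\log w-w+1\ge0$, we have
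\[
\mu_\pi[w]=1,\qquad \mu_\pi[wr]=J(\pi),\qquad \mu_\pi[\phi]=\epsilon_1,\qquad \hat\mu[wr]=\hat J(\pi).
\]
Finally, $\kl(p\|q)$ is the KL divergence between Bernoulli laws, and $V(a)=\sup\{|p-q|:\kl(p\|q)\le a\}$ is the inverse of Vajda's tight bound~\cite{vajda}. Pinsker's inequality gives $V(a)\le\min\{1,\sqrt{a/2}\}$.

\section{Reuse Interval}
This section defines the Reuse Interval, derives high-probability bounds from it, and then shows that they are optimal.

\subsection{Reuse Interval}
We first measure how much an algorithm learns from the buffer.

\begin{definition}[\textbf{Information Budget}]\label{def:budget}
A random variable $\iota\in[0,\infty]$ is an information budget for the algorithm if, for every measurable $Z\ge0$ and with the convention $0\cdot\infty=0$,
\[
\E\big[e^{-\iota}Z(\pi,\cB)\big]\le\sup_{\pi'\in\cH}\E\,Z(\pi',\cB).
\]
\end{definition}

Every algorithm has the budget $\iota=\infty$, so this is not a restriction. For a prior $\rho$ on a countable class, $\iota=\log(1/\rho(\pi))$ is a budget, because $\rho(\pi)Z(\pi,\cB)\le\sum_{\pi'}\rho(\pi')Z(\pi',\cB)$. In particular, $\log|\cH|$ is a budget. If $\pi$ is drawn from a posterior $\rho_{\cB}\ll\rho$, a change of measure shows that $(\log\frac{d\rho_{\cB}}{d\rho}(\pi))_+$ is a budget.

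Fix $\delta\in(0,1)$, a budget $\iota$, and a partition of $\cY$ into $k\ge1$ Borel cells. Let $\nu^\circ$ denote the law under $\nu$ of the cell containing $r$, and set
\begin{equation}\label{eq:radii}
\epsilon_0=\sqrt{\frac{\log(4/\delta)}{2m}},\qquad
\eta_0=\frac{(k+3)\log(m+1)+\log(30/\delta)}{m},\qquad
\eta=\eta_0+\frac{\iota}{m}.
\end{equation}

\begin{definition}[\textbf{Reuse Interval}]
Let $\cC$ be the set of profiles $\nu$ such that
\begin{align}
&\nu[w]=1\quad\text{and}\quad\nu[\phi]\le\epsilon_1,\tag{C1}\label{c1}\\
&|\hat\mu[r]-\nu[r]|\le\epsilon_0\quad\text{and}\quad\KL(\hat\mu^\circ\|\nu^\circ)\le\eta_0,\tag{C2}\label{c2}\\
&\KL(\hat\mu\|\nu)\le\eta.\tag{C3}\label{c3}
\end{align}
The Reuse Interval is $\cI=\{\nu[wr]:\nu\in\cC\}$.
\end{definition}

The set $\cC$ is convex, so $\cI$ is an interval. The budget enters only \eqref{c3}. The choice $k=1$ suffices for the closed forms below, and finer partitions are needed only for the optimality of $\cI$ itself.

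\subsection{High Probability Bounds for Reuse Error}

\begin{theorem}[Validity of the Reuse Interval, Proof in Appendix~\ref{app:main}]\label{thm:main}
For any MDP, any class $\cH$, any algorithm and any information budget for it, $J(\pi)\in\cI$ with probability at least $1-\delta$.
\end{theorem}

The true profile often lies outside $\cC$, since $\KL(\hat\mu\|\mu_\pi)=\infty$ when $\mu_\pi$ has no atoms. The proof builds another profile that has the same relevant moments and is close to $\hat\mu$.

To obtain explicit bounds, let $\psi_t$ be the Huber function: $\psi_t(y)=y^2/(2t)$ for $|y|\le t$, and $\psi_t(y)=|y|-t/2$ otherwise. Let $\bar w=\frac1m\sum_iw_i$ and $\bar\eta=\min\{1,\eta\}$.

\begin{theorem}[Closed-Form Bounds, Proof in Appendix~\ref{app:closed}]\label{thm:closed}
Whenever $J(\pi)\in\cI$, and hence with probability at least $1-\delta$, all of the following hold.
\begin{enumerate}
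\item[(a)] $|\RE|\le\epsilon_0+V(\epsilon_1)+\epsilon_2$.
\item[(b)] For every $t>0$, we have $-B_t-(1-\bar w)\le\RE\le B_t$, where
\[
B_t=\epsilon_0+\frac1m\sum_{i=1}^m\psi_t(1-w_i)+2t\eta+\frac{\epsilon_1}{2t}\mathbf 1\{t<1\}.
\]
\item[(c)] $|\RE|\le\epsilon_0+2\epsilon_2+2\min\{\bar\eta,\sqrt{\bar\eta\epsilon_1}\}$.
\item[(d)] For every $M>1$, the length of $\cI$ is at most $M\sqrt{2\eta}+\epsilon_1/\log M$.
\end{enumerate}
\end{theorem}

Part (a) is elementary and does not use the budget. It already improves \eqref{eq:source} in all cases, since for finite $\epsilon_1$,
\[
\epsilon_0+V(\epsilon_1)\le\sqrt{\epsilon_1+\frac{\log(4/\delta)}{m}}<\sqrt{\frac{m\epsilon_1+\log(m^2/\delta)}{m-1}} .
\]
The other parts change the order of the bound. Part (c) with $k=1$ and $\iota=\log|\cH|$ is \eqref{eq:headline}, and it removes the floor $\sqrt{\epsilon_1}$ whenever $\eta\to0$. Part (b) with $t=\eta^{-1/2}\ge1$ also removes the floor $\epsilon_2$ from the overestimation:
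\[
\RE\le\epsilon_0+\sqrt\eta\,\Big(2+\frac1{2m}\sum_{i=1}^m(1-w_i)^2\Big).
\]
By part (d), the Reuse Error is determined to within $o(1)$ as soon as $\eta\to0$ and $\epsilon_1$ stays bounded, even if the weights have infinite variance.

\subsection{Lower Bounds for Reuse Error}
We now compare $\cI$ with every other bound that uses the same inputs.

\begin{definition}[\textbf{Certificate}]
Fix $m$, an integer $N\ge1$ and a value $\epsilon_1<\infty$. A certificate is a measurable map from observations $x\in\cX^m$ to closed intervals $C(x)$. It is $\delta$-valid if $\Prob(J(\pi)\notin C(x))\le\delta$ for every MDP with returns in $\cY$, every behavior policy, every class of at most $N$ policies that all have divergence $\epsilon_1$, and every deterministic algorithm.
\end{definition}

Any bound on $\RE$ computed from the weights, the returns, $\epsilon_1$ and the class size defines a certificate. In the next two theorems, $\cI$ is formed with $\iota=\log N$.

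\begin{theorem}[Optimality for Each Buffer, Proof in Appendix~\ref{app:finite}]\label{thm:finite}
Let $\cY$ have $k$ elements, each forming its own cell. Let $x$ be any observation containing $n$ distinct pairs, and let $\cI$ be its Reuse Interval at level $\delta$. If a certificate $C$ ignores the order of the buffer and is $\delta'$-valid for $\delta'=\frac{\delta}{100}(m+1)^{-(n+k+3)}$, then $C(x)\supseteq\cI$.
\end{theorem}

Thus, for every $m$, $N$ and $\epsilon_1$, such a certificate can save at most an additive $O((n+k)\log m)$ in $\log(1/\delta)$. For large classes this slack disappears, along with the restrictions on the returns, the weights and the order.

\begin{theorem}[Exact Asymptotic Optimality, Proof in Appendix~\ref{app:asym}]\label{thm:asym}
Fix $\delta$ and $\epsilon_1<\infty$, and let $\frac1m\log N_m\to h\in(0,\infty)$. Split $[0,1]$ into $k_m$ equal intervals, where $k_m\to\infty$ and $k_m\log m=o(m)$. Let $\alpha$ be a profile for which
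\[
\cC_\infty=\{\nu:\ \nu[w]=1,\ \nu[\phi]\le\epsilon_1,\ \nu_R=\alpha_R,\ \KL(\alpha\|\nu)<h\}
\]
is nonempty, and let $[L,U]$ be the closure of $\{\nu[wr]:\nu\in\cC_\infty\}$. For observations $x\sim\alpha^{\otimes m}$, the following hold.
\begin{enumerate}
\item[(i)] For every $\xi>0$, we have $\Prob(\cI\subseteq[L-\xi,U+\xi])\to1$.
\item[(ii)] For any $\delta$-valid certificates $C_m$ and any $v\in(L,U)$, we have $\liminf_m\Prob(v\in C_m(x))\ge1-\delta$.
\end{enumerate}
\end{theorem}

In other words, on buffers whose profile is close to $\alpha$, the Reuse Interval eventually excludes every value outside $[L,U]$. Each value strictly inside must be retained by every valid certificate with limiting probability at least $1-\delta$.

The closed forms are also tight in terms of $\epsilon_1$ and $\epsilon_2$. Below, an \emph{instance} consists of an MDP with finitely many actions, a behavior policy, a finite class and a deterministic algorithm.

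\begin{theorem}[Tightness of the Closed Forms, Proof in Appendix~\ref{app:tight}]\label{thm:tight}\leavevmode
\begin{enumerate}
\item[(i)] For all $a,b,\xi\in(0,\infty)$, there are instances indexed by $m$ in which, with probability tending to one, $\epsilon_1\le a$, $\epsilon_2\le b$ and $\RE\ge V(a)+b-\xi$.
\item[(ii)] Let $m\ge2$, $N\ge m^3$, $a\ge1/m$, $b\in[0,1]$ and $h=\min\{1,\frac1m\log N\}$. There is an instance with $|\cH|\le N$ in which, with probability at least $1/11$, $\epsilon_1\le a$, $\epsilon_2\le b$ and
\[
\RE\ge\frac1{12}\Big(\frac1{\sqrt m}+b+\min\{h,\sqrt{ha}\}\Big).
\]
\end{enumerate}
\end{theorem}

By (i), the best possible replacement for the limit $\sqrt{\epsilon_1}+\epsilon_2$ of \eqref{eq:source}, over unrestricted classes, is $V(\epsilon_1)+\epsilon_2$. By (ii), for fixed $\delta<1/11$, all three terms of \eqref{eq:headline} are necessary in the stated range, with no logarithmic gap.

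\section{Extensions}
Practical algorithms change the behavior policy during training and optimize over continuous classes. We treat these two cases and then discuss regularization.

\subsection{Adaptively Collected Buffers}
Suppose that $\tau_i$ is drawn from a policy $\hat\pi_i$ determined by $\tau_1,\dots,\tau_{i-1}$, with $p^{\pi'}\ll p^{\hat\pi_i}$ for all $\pi'\in\cH$. Put $w_i=\frac{dp^\pi}{dp^{\hat\pi_i}}(\tau_i)$ and $\epsilon_1=\frac1m\sum_i\KL(p^\pi\|p^{\hat\pi_i})$.

\begin{theorem}[Adaptive Buffers, Proof in Appendix~\ref{app:adaptive}]\label{thm:adaptive}
Fix a nonempty finite set $T\subset(0,\infty)$ and let $\eta=(\iota+\log(4|T|/\delta))/m$. With probability at least $1-\delta$, part (a) of Theorem~\ref{thm:closed} holds, and part (b) holds for all $t\in T$.
\end{theorem}

\subsection{Continuous Policy Classes}
A deterministic algorithm over a continuous class may have no finite budget. For i.i.d.\ buffers, a dimension can take its place.

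\begin{theorem}[Classes of Finite Dimension, Proof in Appendix~\ref{app:vc}]\label{thm:vc}
Suppose that the sets $\{\tau:w_{\pi'}(\tau)<c\}$, for $\pi'\in\cH$ and $c\in(0,1)$, form a class of VC dimension at most $d$, where $1\le d\le m$. Let $\eta=(d\log(2em/d)+\log(8/\delta))/m$. For any algorithm, with probability at least $1-\delta$,
\[
|\RE|\le\epsilon_0+3\epsilon_2+4\min\{\eta,\sqrt{\eta\epsilon_1}\}.
\]
For stationary policies in an MDP with finite state and action sets $\mathcal S,\mathcal A$ and almost surely finite episodes, the VC dimension is at most $|\mathcal S||\mathcal A|+1$, whatever the horizon.
\end{theorem}

\subsection{Connection with Bias-Regularized Importance Sampling}
The BIRIS method of~\cite{ying} penalizes $\epsilon_2$ and leaves $\epsilon_1$ uncontrolled. Theorems~\ref{thm:closed}(c) and~\ref{thm:tight}(ii) show that the price of this omission is of order $\min\{1,\frac1m\log|\cH|\}$.

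Moreover, $\hat J(\pi)-\epsilon_2\le\frac1m\sum_iR_i$ always holds, so \eqref{eq:source} can never certify a value above the average return in the buffer. Theorem~\ref{thm:closed}(b) has no such limitation. For $t\ge1$ and $\iota=\log|\cH|$, the objective $\hat J(\pi)-\frac1m\sum_i\psi_t(1-w_i)$ is a lower bound on $J(\pi)$ up to the constant $\epsilon_0+2t\eta$, and it does not involve $\epsilon_1$.

\section{Comparison with Existing Bounds}
We answer two questions. Does the Reuse Interval retain the strength of recent selection bounds? Can it be substantially better?

\paragraph{Recovering Known Bounds.}
Fix a candidate value $v$. Let $g\ge0$ on $\cX$ satisfy $\nu[g]=1$ whenever $\nu[w]=1$ and $\nu[wr]=v$. The Donsker--Varadhan inequality
\begin{equation}\label{eq:dv}
\hat\mu[\log g]\le\KL(\hat\mu\|\nu)+\log\nu[g]
\end{equation}
shows that $v\in\cI$ implies $\hat\mu[\log g]\le\eta$. Consider the choices
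\[
g=\frac{1+\lambda wr}{1+\lambda v},\qquad g=1-\lambda+\frac{\lambda wr}{v},\qquad g=1+\lambda_1(w-1)+\lambda_2(wr-v).
\]
The first gives the logarithmic smoothing bound~\cite{sakhi}, and the second gives the betting bound of~\cite{ryu}. The third gives those constant bets of~\cite{kmr} that remain admissible for unbounded weights. Hence $\cI$ implies all of them, for all tuning parameters at once, with $\log(|\cH|/\delta)$ increased by $O(\log m)$ when $k=1$.

\paragraph{A Polynomial Separation.}
Fix $\delta<1/11$ and let $\log|\cH|\asymp m^{2/3}$ and $\epsilon_1=m^{-2/3}$. Consider buffers on which all weights equal one. Then \eqref{eq:headline} gives $|\RE|=O(m^{-1/2})$, while the right side of \eqref{eq:source} exceeds $m^{-1/3}$.

For balanced binary returns, \eqref{eq:dv} bounds each of the three statistics $\hat\mu[\log g]$ by $\kl(\frac12\|v)$, so those tests leave errors of order $m^{-1/6}$ open. More generally, apply Theorem~\ref{thm:tight}(ii) with $b=0$ and either $a=1$ or $h=1$. It shows that a certificate which ignores $\epsilon_1$, or which ignores the class size, cannot guarantee $o(m^{-1/3})$ on all such buffers.

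\section{Conclusion}
We introduced the Reuse Interval, showed that it strictly improves the high-probability bound of~\cite{ying}, and proved matching lower bounds. In the range of Theorem~\ref{thm:tight}(ii), the worst-case Reuse Error has order $m^{-1/2}+\epsilon_2+\min\{\bar\eta,\sqrt{\bar\eta\epsilon_1}\}$. Our optimality results concern i.i.d.\ buffers and certificates built from the weights, the returns, $\epsilon_1$ and the class size. Methods that use more, such as reward models or the mixture structure behind PAC-Bayesian bounds, may do better on particular problems. We have not tested the Huber objective experimentally.

\appendix
\section{Proof of Theorems}
We write $\Delta_z$ for the point mass at $z$. We use two facts from the method of types \cite[Chapter~11]{coverthomas}.
\begin{itemize}
\item[(T1)] If $\hat P$ is the empirical law of $m$ i.i.d.\ draws from a law $P$ on $k$ points, then $\Prob(\KL(\hat P\|P)>c)\le(m+1)^ke^{-mc}$.
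\item[(T2)] If a sequence of length $m$ has $n$ distinct entries and empirical law $\hat P$, then its rearrangements have total $P^{\otimes m}$-probability at least $(m+1)^{-n}e^{-m\KL(\hat P\|P)}$.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
We first prove a moment-matching lemma for a fixed policy. It adapts the arguments of~\cite{honda,agrawal,blum} to arbitrary integrable constraints.

\begin{lemma}\label{lem:match}
Let $x_1,\dots,x_m$ be i.i.d.\ from a profile $\mu$, with empirical law $\hat\mu$. Let $F:\cX\to\mathbb R^d$ be $\mu$-integrable. There is a random variable $Z\in[1,\infty]$ with $\E Z\le e(m+1)^d$ such that, whenever $Z<\infty$, some profile $\nu$ satisfies
\[
\nu[F]=\mu[F]\qquad\text{and}\qquad m\,\KL(\hat\mu\|\nu)\le1+\log Z .
\]
\end{lemma}

\begin{proof}
Put $Y=F-\mu[F]$ and $Y_i=Y(x_i)$. Let $S$ be the smallest linear subspace with $\mu(Y\in S)=1$, and let $\cX_0=\{Y\in S\}$. On the null event that some $x_i\notin\cX_0$, set $Z=\infty$. We work off this event. If $S=\{0\}$, take $Z=1$ and $\nu=\hat\mu$.

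Otherwise, let $G$ be the convex hull of $Y(\cX_0)$. Then $0$ is an interior point of $G$ in $S$. If it were not, some nonzero $\lambda\in S$ would satisfy $\lambda\cdot Y\ge0$ on $\cX_0$. Since $\mu[Y]=0$, this forces $\lambda\cdot Y=0$ almost surely, contradicting the minimality of $S$. Therefore
\[
\Lambda=\{\lambda\in S:\ 1+\lambda\cdot y\ge0\text{ for all }y\in G\}
\]
is compact and convex, and it contains $0$. Define
\[
W(\lambda)=\prod_{i=1}^m(1+\lambda\cdot Y_i),\qquad Z=\max_{\lambda\in\Lambda}W(\lambda)=W(\lambda^*)\ge1 .
\]

\emph{Bounding $\E Z$.} Let $\omega$ be the uniform distribution on $\Lambda$ within its affine hull. The set $\frac m{m+1}\lambda^*+\frac1{m+1}\Lambda\subseteq\Lambda$ has $\omega$-measure at least $(m+1)^{-d}$. On this set, $W\ge(\frac m{m+1})^mZ\ge Z/e$. Hence $Z\le e(m+1)^d\int W\,d\omega$. Independence gives $\E W(\lambda)=1$ for each $\lambda$, so $\E Z\le e(m+1)^d$.

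\emph{Constructing $\nu$.} The numbers $c_i=1+\lambda^*\cdot Y_i$ are positive because $Z\ge1$. At $\lambda^*$, the derivative of $\log W$ towards any $\lambda\in\Lambda$ is nonpositive. This reads $\sum_i(1+\lambda\cdot Y_i)/c_i\le m$. With $q_i=1/((m+1)c_i)$, we obtain
\begin{equation}\label{eq:foc}
1-\sum_{i=1}^mq_i(1+\lambda\cdot Y_i)\ge\frac1{m+1}\qquad\text{for all }\lambda\in\Lambda .
\end{equation}
Taking $\lambda=0$ shows that $q_0=1-\sum_{i\ge1}q_i$ is positive. Let $y_0=-q_0^{-1}\sum_{i\ge1}q_iY_i$. The left side of \eqref{eq:foc} equals $q_0(1+\lambda\cdot y_0)$, so $1+\lambda\cdot y_0>0$ on $\Lambda$.

We claim that $y_0\in G$. Otherwise there is a nonzero $u\in S$ with $u\cdot y\le u\cdot y_0$ for all $y\in G$, and $u\cdot y_0>0$ because $0$ is interior. Then $\lambda=-u/(u\cdot y_0)$ lies in $\Lambda$ and has $1+\lambda\cdot y_0=0$, a contradiction.

Thus $y_0=\beta[Y]$ for a finitely supported profile $\beta$. The profile $\nu=q_0\beta+\sum_{i\ge1}q_i\Delta_{x_i}$ has $\nu[Y]=0$. Equal sample points have equal $c_i$, so $\hat\mu(\{x_i\})/\nu(\{x_i\})\le\frac{m+1}mc_i$. Summing logarithms over $i$ gives $m\KL(\hat\mu\|\nu)\le m\log(1+1/m)+\log Z\le1+\log Z$.
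\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The return marginals of $\hat\mu$ and $\mu_\pi$ do not depend on $\pi$. By Hoeffding's inequality and (T1), $\mu_\pi$ satisfies \eqref{c2} except with probability at most $\delta/2+\delta/4$. It always satisfies \eqref{c1}.

For each fixed $\pi'$, apply Lemma~\ref{lem:match} to $\mu_{\pi'}$. Let $F$ consist of $w$, $wr$, $r$, $\phi$ and the indicators of $k-1$ cells, omitting $\phi$ if $\mu_{\pi'}[\phi]=\infty$. This gives $Z(\pi',\cB)$ with mean at most $e(m+1)^{k+3}$. By Definition~\ref{def:budget} and Markov's inequality, except with probability at most $\delta/4$,
\[
e^{-\iota}Z(\pi,\cB)\le4e(m+1)^{k+3}/\delta .
\]
Suppose that none of the exceptional events occurs. If $\iota=\infty$, then \eqref{c3} is vacuous and $\mu_\pi\in\cC$. Otherwise $Z(\pi,\cB)<\infty$, and the lemma provides $\nu$ with $\nu[F]=\mu_\pi[F]$. This $\nu$ inherits \eqref{c1} and \eqref{c2} from $\mu_\pi$, and $\nu[wr]=J(\pi)$. It satisfies \eqref{c3} because $4e^2<30$. In both cases $J(\pi)\in\cI$.
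\end{proof}

\subsection{Proof of Theorem~\ref{thm:closed}}\label{app:closed}
\begin{proof}
Take $\nu\in\cC$ with $\nu[wr]=J(\pi)$. Since $\nu[w]=1$,
\begin{align}
\RE&=(\hat\mu-\nu)[r]+(\hat\mu-\nu)[(w-1)r],\label{eq:dec1}\\
-\RE&=-(\hat\mu-\nu)[r]+(\hat\mu-\nu)[(w-1)(1-r)]+(1-\bar w).\label{eq:dec2}
\end{align}

(a) We have $|(\hat\mu-\nu)[r]|\le\epsilon_0$ and $|\hat\mu[(w-1)r]|\le\epsilon_2$. Pass the probability measures $w\,d\nu$ and $d\nu$ through the channel that outputs a Bernoulli variable with mean $r$. Data processing gives $\kl(\nu[wr]\,\|\,\nu[r])\le\nu[\phi]\le\epsilon_1$, so $|\nu[(w-1)r]|\le V(\epsilon_1)$. Now use \eqref{eq:dec1}.

(b) Let $y$ be either $(w-1)r$ or $(w-1)(1-r)$. Let $\bar y$ be $y$ clipped to $[-t,t]$, and let $z=\bar y/(2t)$. Inequality \eqref{eq:dv} with $g=1+z$, together with \eqref{c3}, gives
\begin{equation}\label{eq:star}
\hat\mu[\log(1+z)]\le\nu[z]+\eta .
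\end{equation}
Since $\log(1+z)\ge z-z^2$ for $|z|\le\frac12$, it follows that $(\hat\mu-\nu)[\bar y]\le\hat\mu[\bar y^2]/(2t)+2t\eta$. We remove the clipping with two pointwise bounds. The first is
\[
y-\bar y+\frac{\bar y^2}{2t}\le\psi_t(y)\le\psi_t(1-w).
\]
Here the left inequality is an equality for $y\ge-t$, and for $y<-t$ its left side is at most $t/2\le\psi_t(y)$. The right inequality uses $|y|\le|1-w|$. The second bound is
\begin{equation}\label{eq:tail}
\bar y-y\le(1-w-t)_+\le\frac{\phi(w)}{2t}\mathbf 1\{t<1\}.
\end{equation}
It holds because $(u-t)_+\le u^2/(4t)$ and $\phi(1-u)\ge u^2/2$ for $u\in[0,1]$. Consequently,
\[
(\hat\mu-\nu)[y]=\hat\mu[y-\bar y]+(\hat\mu-\nu)[\bar y]+\nu[\bar y-y]\le B_t-\epsilon_0 .
\]
Substituting into \eqref{eq:dec1} and \eqref{eq:dec2} proves (b).

(c) If $\eta\ge1$, use (a) and $V(\epsilon_1)\le\min\{1,\sqrt{\epsilon_1}\}$. If $\eta<1$, use (b) with $\psi_t(y)\le|y|$ and $|1-\bar w|\le\epsilon_2$. Choose $t=1$ if $\epsilon_1\ge\eta$, choose $t=\frac12\sqrt{\epsilon_1/\eta}$ if $0<\epsilon_1<\eta$, and let $t\to0$ if $\epsilon_1=0$.

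(d) By Pinsker's inequality and \eqref{c3}, any $\nu,\nu'\in\cC$ are within total variation distance $2\sqrt{\eta/2}=\sqrt{2\eta}$. Since $\phi$ is convex and nonnegative with $\phi'(M)=\log M$,
\begin{equation}\label{eq:ui}
(w-M)_+\le\phi(w)/\log M .
\end{equation}
Hence $(\nu-\nu')[wr]\le(\nu-\nu')[\min\{w,M\}r]+\nu[(w-M)_+]\le M\sqrt{2\eta}+\epsilon_1/\log M$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:finite}}\label{app:finite}
The lower bounds rest on a construction in which selection disguises one profile as another.

\begin{lemma}\label{lem:select}
Let $\nu$ be a profile with $\nu[w]=1$, let $N\ge1$, and let $A\subseteq\cX^m$ be Borel. There are an MDP, a behavior policy, a class of at most $N$ policies that all have true profile $\nu$, and a deterministic algorithm such that
\begin{equation}\label{eq:cover}
\Prob(x\in A)=\E_{\mathbf r\sim\nu_R^{\otimes m}}\big[1-(1-q(\mathbf r))^N\big],\qquad q(\mathbf r)=\nu^{\otimes m}(A\mid\mathbf r),
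\end{equation}
where $\mathbf r$ is the vector of returns. The action set is finite if $\nu$ has finite support.

Moreover, let $\alpha\ll\nu$ be a profile with $\alpha_R=\nu_R$, and let $\ell=d\alpha^{\otimes m}/d\nu^{\otimes m}$. Then for every $K>0$,
\begin{equation}\label{eq:cover2}
\Prob(x\in A)\ge(1-e^{-N/K})\,\alpha^{\otimes m}(A\cap\{\ell\le K\}).
\end{equation}
\end{lemma}

\begin{proof}
An episode consists of one action $(r,u_1,\dots,u_N)\in\cY\times[0,\infty)^N$, which earns the return $r$. The behavior policy draws $r\sim\nu_R$ and then draws $u_1,\dots,u_N$ independently from the conditional law $\nu(dw\mid r)$. If $\nu$ has finite support, we keep only the finitely many actions that can occur.

Let $\pi_j$ have density $u_j$ with respect to $\hat\pi$. This is a policy because $\nu[w]=1$. Its true profile is the law of $(u_j,r)$, which is $\nu$. The algorithm outputs the first $\pi_j$ whose observation lies in $A$, and $\pi_1$ if there is none. Given $\mathbf r$, the $N$ observations are independent with law $\nu^{\otimes m}(\cdot\mid\mathbf r)$. This proves \eqref{eq:cover}.

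If $\alpha_R=\nu_R$, then $\ell$ is also the density between the conditional laws, for almost every $\mathbf r$. So $q(\mathbf r)\ge f/K$, where $f=\alpha^{\otimes m}(A\cap\{\ell\le K\}\mid\mathbf r)\in[0,1]$. By concavity,
\[
1-(1-q(\mathbf r))^N\ge1-e^{-Nf/K}\ge f\,(1-e^{-N/K}).
\]
Taking expectations gives \eqref{eq:cover2}.
\end{proof}

A certificate knows the exact value of $\epsilon_1$, so we also need to turn the inequality in \eqref{c1} into an equality.

\begin{lemma}\label{lem:pad}
Let $\nu$ satisfy \eqref{c1} with $\epsilon_1<\infty$, and let $\theta\in(0,1)$. There is a profile $\nu_\theta\ge(1-\theta)\nu$ with the same return marginal as $\nu$ such that $\nu_\theta[w]=1$, $\nu_\theta[\phi]=\epsilon_1$ and $|\nu_\theta[wr]-\nu[wr]|\le\theta$.
\end{lemma}

\begin{proof}
Define $M\ge1$ by $\theta\log M=\epsilon_1-(1-\theta)\nu[\phi]$. The weight distribution $\beta=(1-\frac1M)\Delta_0+\frac1M\Delta_M$ has mean $1$ and $\beta[\phi]=\log M$. Take $\nu_\theta=(1-\theta)\nu+\theta\,\beta\otimes\nu_R$. The last claim holds because the integral of $wr$ lies in $[0,1]$ under both components.
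\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Take $\nu\in\cC$ and form $\nu_\theta$. Let $A$ be the set of rearrangements of $x$, and let $A_R$ be the set of rearrangements of its returns. Since the cells are singletons, (T2), \eqref{c2} and \eqref{c3} give
\[
\nu_R^{\otimes m}(A_R)\ge(m+1)^{-n}e^{-m\eta_0},\qquad
N\nu_\theta^{\otimes m}(A)\ge(1-\theta)^m(m+1)^{-n}e^{-m\eta_0}.
\]
Apply Lemma~\ref{lem:select} to $\nu_\theta$ and $A$. By symmetry, $q(\mathbf r)=\nu_\theta^{\otimes m}(A)/\nu_R^{\otimes m}(A_R)$ for every $\mathbf r\in A_R$. Since $1-(1-q)^N\ge\frac12\min\{1,Nq\}$, the observation falls in $A$ with probability at least
\[
\frac12\min\{\nu_R^{\otimes m}(A_R),\,N\nu_\theta^{\otimes m}(A)\}\ge\frac{\delta}{60}(1-\theta)^m(m+1)^{-(n+k+3)} .
\]
This exceeds $\delta'$ for small $\theta$. On $A$ the certificate equals $C(x)$, and every policy has value $\nu_\theta[wr]$ and divergence $\epsilon_1$. Validity therefore forces $\nu_\theta[wr]\in C(x)$. Since $C(x)$ is closed, letting $\theta\to0$ gives $\nu[wr]\in C(x)$.
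\end{proof}

\subsection{Proof of Theorem~\ref{thm:asym}}\label{app:asym}
\begin{proof}
(i) We have $\eta_0\to0$ and $\eta\to h$. Realize the observations as prefixes of one i.i.d.\ sequence, so that their empirical laws $\hat\mu_m$ converge weakly to $\alpha$ almost surely. Fix such an outcome. Suppose that, for infinitely many $m$, some $\nu_m\in\cC$ has $\nu_m[wr]\notin[L-\xi,U+\xi]$.

Since $\nu_m[w]=1$, these profiles are tight, and a subsequence converges weakly to some $\nu$. By \eqref{eq:ui}, $w$ is uniformly integrable along it. Hence $\nu[w]=1$ and $\nu_m[wr]\to\nu[wr]$. Lower semicontinuity gives $\nu[\phi]\le\epsilon_1$, and joint weak lower semicontinuity of the KL divergence gives $\KL(\alpha\|\nu)\le h$. For every $1$-Lipschitz $f:[0,1]\to[0,1]$, condition \eqref{c2} and Pinsker's inequality give
\[
|(\hat\mu_m-\nu_m)[f(r)]|\le2/k_m+\sqrt{\eta_0/2}\to0,
\]
so $\nu_R=\alpha_R$. By convexity, every nontrivial mixture of $\nu$ with a member of $\cC_\infty$ lies in $\cC_\infty$. Thus $\nu[wr]\in[L,U]$, a contradiction.

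(ii) Choose $\nu^-,\nu^+\in\cC_\infty$ with $\nu^-[wr]<v<\nu^+[wr]$. Applying Lemma~\ref{lem:pad} raises $\KL(\alpha\|\cdot)$ by at most $-\log(1-\theta)$. So for small $\theta$, the profiles $\nu_\theta^\pm$ remain in $\cC_\infty$ and their values still bracket $v$. A suitable mixture $\nu\in\cC_\infty$ of the two has $\nu[wr]=v$ and $\nu[\phi]=\epsilon_1$.

Fix $h'$ with $\KL(\alpha\|\nu)<h'<h$. Apply Lemma~\ref{lem:select} with $A=\{x:v\notin C_m(x)\}$ and $K=e^{mh'}$. Every policy has value $v$, so validity and \eqref{eq:cover2} give
\[
\delta\ge(1-e^{-N_m/K})\big(\alpha^{\otimes m}(A)-\alpha^{\otimes m}(\ell>K)\big).
\]
Here $N_m/K\to\infty$. By the law of large numbers, $\frac1m\log\ell\to\KL(\alpha\|\nu)$ in probability under $\alpha^{\otimes m}$, so $\alpha^{\otimes m}(\ell>K)\to0$. Hence $\limsup_m\alpha^{\otimes m}(A)\le\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tight}}\label{app:tight}
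\begin{proof}
(i) By the definition of $V$ and the symmetry $(p,q)\mapsto(1-p,1-q)$, there are $0\le p<q<1$ with $\kl(p\|q)\le a$ and $q-p>V(a)-\xi/4$. Moving $p$ slightly towards $q$, we may assume $\kl(p\|q)<a$. Choose $c\in(0,b)$ with $c>b-\xi/4$, and put
\begin{gather*}
\alpha=q\Delta_{(1+c/q,\,1)}+(1-q)\Delta_{(1,\,0)},\qquad
\nu_0=q\Delta_{(p/q,\,1)}+(1-q)\Delta_{((1-p)/(1-q),\,0)},\\
\nu=(1-\theta)\nu_0+\frac{\theta}{1+c}\big(\alpha+c\,\Delta_0\otimes\alpha_R\big).
\end{gather*}
Then $\nu[w]=1$ and $\nu_R=\alpha_R$. Since $\nu_0[\phi]=\kl(p\|q)$ and $\nu_0[wr]=p$, a small $\theta>0$ gives $\nu[\phi]\le a$ and $\nu[wr]\le p+\xi/4$.

Let $A$ be the set of observations with $\epsilon_2\le b$ and $\hat J\ge q+c-\xi/4$. Since $\alpha[|1-w|]=c$ and $\alpha[wr]=q+c$, we have $\alpha^{\otimes m}(A)\to1$. Also $\ell\le K:=((1+c)/\theta)^m$. With $N=\lceil mK\rceil$, inequality \eqref{eq:cover2} gives $\Prob(x\in A)\to1$. On $A$ we have $\RE\ge q-p+c-\xi/2\ge V(a)+b-\xi$.

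(ii) For each of the three terms, we give an instance in which, with probability at least $1/11$, the constraints hold and $\RE$ is at least a quarter of that term. The instance for the largest term then proves the claim. We use $\phi(w)\le(w-1)^2$.

\emph{The term $m^{-1/2}$.} Let $\cH=\{\hat\pi\}$, and let the return be a fair coin. Then $\epsilon_1=\epsilon_2=0$ and $\RE=S_m/(2m)$, where $S_m$ is a sum of $m$ independent signs. Since $\E S_m^4\le3m^2$, the Paley--Zygmund inequality gives $\Prob(S_m^2\ge m/4)\ge3/16$. By symmetry, $\RE\ge1/(4\sqrt m)$ with probability at least $3/32>1/11$.

\emph{The term $b$.} Take $N$ actions, all with return $1$, and a uniform behavior policy. Let $M=mb/2$. Let $\pi_j$ have weight $1+M$ on action $j$ and weight $1-M/(N-1)$ elsewhere. Then $J(\pi_j)=1$ and $\epsilon_1\le M^2/(N-1)\le1/m\le a$. The algorithm outputs the policy indexed by the first action in the buffer. Put $u=(m-1)/(N-1)\le1/7$. With probability at least $1-u$, that action occurs only once. In this case $\epsilon_2=\frac b2(1+u)\le b$ and $\RE=\frac b2(1-u)\ge b/4$.

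\emph{The term $\min\{h,\sqrt{ha}\}$.} Let $\sigma=1-N^{-1/m}\ge h/2$ and $z=\min\{1,\sqrt{a/\sigma}\}$. Put
\[
\alpha=\tfrac12\Delta_{(1,1)}+\tfrac12\Delta_{(1,0)},\qquad
\nu=(1-\sigma)\alpha+\tfrac\sigma2\big(\Delta_{(1-z,\,1)}+\Delta_{(1+z,\,0)}\big).
\]
Then $\nu[w]=1$, $\nu_R=\alpha_R$, $\nu[\phi]\le\sigma z^2\le a$, $\nu[wr]=(1-\sigma z)/2$ and $\ell\le(1-\sigma)^{-m}=N$. Let $A$ be the set of observations in which all weights equal one and $\hat J\ge1/2$. By \eqref{eq:cover2} with $K=N$, we have $\Prob(x\in A)\ge(1-e^{-1})/2$. On $A$ we have $\epsilon_2=0$ and $\RE\ge\sigma z/2\ge\frac14\min\{h,\sqrt{ha}\}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:adaptive}}\label{app:adaptive}
\begin{proof}
For a fixed $\pi'$, let $x_i$ be the $i$-th weight--return pair and let $\mu_i$ be its conditional law given $\tau_1,\dots,\tau_{i-1}$. Put $\nu_{\pi'}=\frac1m\sum_i\mu_i$. Then $\nu=\nu_\pi$ satisfies \eqref{c1} and $\nu[wr]=J(\pi)$. The quantity $(\hat\mu-\nu)[r]=\frac1m\sum_i(R_i-J(\hat\pi_i))$ does not depend on $\pi$. Its summands are martingale differences with conditional range at most $1$. By the Azuma--Hoeffding inequality, its absolute value exceeds $\epsilon_0$ with probability at most $\delta/2$.

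As $t$ ranges over $T$, Appendix~\ref{app:closed} defines $2|T|$ functions $z$. For each of them, let
\[
Z(\pi',\cB)=\prod_{i=1}^m(1+z(x_i))\,e^{-\mu_i[z]} .
\]
The $i$-th factor is positive and has conditional mean $(1+\mu_i[z])e^{-\mu_i[z]}\le1$, so $\E Z(\pi',\cB)\le1$. By Definition~\ref{def:budget}, Markov's inequality and a union bound, $e^{-\iota}Z(\pi,\cB)\le4|T|/\delta$ for all these functions, except with probability at most $\delta/2$. Taking logarithms gives \eqref{eq:star}. The proofs of parts (a) and (b) use only \eqref{c1}, the bound $|(\hat\mu-\nu)[r]|\le\epsilon_0$ and \eqref{eq:star}, so they apply unchanged.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:vc}}\label{app:vc}
\begin{proof}
Let $Q=p^{\hat\pi}$, and let $Q_m$ be the empirical law of the buffer. For a class of sets $D$ with VC dimension at most $d$, the relative deviation inequality~\cite{anthony} combined with Sauer's lemma states that
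\[
\Prob\Big(\exists D:\ Q(D)-Q_m(D)>c\sqrt{Q(D)}\Big)\le4(2em/d)^de^{-mc^2/4}.
\]
For $c=2\sqrt\eta$ the right side is $\delta/2$. Since $2\sqrt{\eta Q(D)}\le Q(D)/2+2\eta$, outside this event we have $Q(D)\le2Q_m(D)+4\eta$ for all $D$. For $t\in(0,1]$, this and \eqref{eq:tail} give
\[
\mu_\pi[(1-w)_+]=\int_0^tQ(w_\pi<1-u)\,du+\mu_\pi[(1-w-t)_+]\le2\epsilon_2+4t\eta+\frac{\epsilon_1}{2t}\mathbf 1\{t<1\}.
\]
With $t$ chosen as in the proof of Theorem~\ref{thm:closed}(c), the right side is at most $2\epsilon_2+4\min\{\eta,\sqrt{\eta\epsilon_1}\}$. Since $\mu_\pi[w-1]=0$, we also have $|\mu_\pi[(w-1)r]|\le\mu_\pi[(1-w)_+]$. The claimed bound now follows from \eqref{eq:dec1} with $\nu=\mu_\pi$, the bound $|\hat\mu[(w-1)r]|\le\epsilon_2$, and Hoeffding's inequality for the returns.

In the tabular case, let $n_{s,a}(\tau)$ count the visits of $\tau$ to the pair $(s,a)$. Then
\[
\log w_{\pi'}(\tau)=\sum_{(s,a):\,\hat\pi(a\mid s)>0}n_{s,a}(\tau)\log\frac{\pi'(a\mid s)}{\hat\pi(a\mid s)} .
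\]
On any finite set of trajectories, a coefficient $-\infty$ can be replaced by a sufficiently negative number without changing which of them satisfy $w_{\pi'}<c$. The sets in question are therefore cut out by half-spaces in $\mathbb R^{|\mathcal S||\mathcal A|}$, and their VC dimension is at most $|\mathcal S||\mathcal A|+1$.
\end{proof}

\end{document}
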